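# A SHARP THRESHOLD FOR THE FAILURE OF CLARKE MODEL TRUST REGION ALGORITHMS ON RANDOMLY PERTURBED MAX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies the Riemannian trust region algorithm of Grohs and Hosseini with the Clarke directional derivative as its model and a positive acceptance threshold. The objective is a maximum of finitely many $C^\nu$ functions on a compact manifold. We call a critical point a ridge point if no active gradient vanishes there and the subdifferential has empty interior. For $2\le\nu<3$ we construct an arbitrarily small random $C^\nu$ perturbation with the following effect. Every implementation that uses pointwise derivatives, takes exact, Cauchy or CG-Steihaug steps, and keeps its model Hessians of order $\delta^{-\gamma}$, where $\delta$ is the radius and $\gamma<3-\nu$, almost surely misses all ridge points. An example shows that this is false for $\gamma=3-\nu$. For Cauchy and CG-Steihaug steps and $\gamma<1$, the failure persists for every integer $\nu\ge3$ in sufficiently high dimension. Finally, we treat unperturbed $C^2$ data with these steps, bounded model Hessians, and small radii updated by halving and doubling. The starting points from which a ridge point with two active pieces is approached, without ever evaluating a point where the maximum is tied, form a set of Hausdorff dimension at most one.

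*Key words and phrases.* Riemannian manifolds, trust region method, Clarke subdifferential, lower bound.

*AMS Subject Classifications:* 49J52, 65K05, 90C60.

## 1. INTRODUCTION

Minimax problems on manifolds, such as finding a smallest enclosing cap or minimizing the largest of several Rayleigh quotients, have the form
$$\min_{x\in M}f(x),\qquad f=\max\{f_1,\dots,f_m\}.$$
Their solutions often lie where several pieces meet, so that $f$ is sharp in some directions and smooth in the others.

Following Qi and Sun [14], Grohs and Hosseini [8] minimize a locally Lipschitz function by means of the models
$$Q_k(d)=f(x_k)+\Phi(x_k,d)+\tfrac12\langle B_kd,d\rangle,\qquad d\in T_{x_k}M,\quad\|d\|\le\delta_k .$$
They offer two choices of $\Phi$. The support function of the $\varepsilon$-subdifferential requires information from a whole ball and certifies only approximate criticality. The Clarke derivative $f^\circ$ requires information at one point and aims at exact criticality. It is natural to ask how much can be achieved with the second choice, if one is free to design the matrices $B_k$, to randomize, and to disregard exceptional problems.

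**Previous Work.** Theorem 4.3 of the report [8] asserts global convergence for $\Phi=f^\circ$. This cannot hold in general. The uniform remainder estimate [8, (3.9)] already fails for the absolute value, and Apkarian, Noll and Ravanbod [1] gave a convex polyhedral function on the plane on which the method stalls. They also proved that the classical strategy is valid for upper-$C^1$ functions. Christof, De los Reyes and Meyer [3] gave a counterexample on the line. Their example disappears when the initial radius is changed slightly, which they take as an indication that pointwise models will often suffice.

For line search methods, examples of failure go back at least to the 1970s; see [15]. Asl and Overton [2] proved failure of the gradient method from every starting point off the kink of $a|x^{(1)}|+\sum_{i\ge2}x^{(i)}$, when $a$ is large relative to the Armijo parameter. All these negative results concern particular functions.

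By contrast, BFGS with a line search is observed to succeed on nonsmooth problems while its matrices degenerate [9]. Gebken [7] proved that a certain pattern of degeneration is sufficient for criticality of the limit. Line search and trust region versions of BFGS are compared in [10].

**Contributions.** We show that failure of the Clarke model is typical, and we determine how much growth of $B_k$ is necessary to avoid it. The acceptance threshold is positive throughout.

Our main result, Theorem 4.1, starts from arbitrary $C^\nu$ pieces and adds a small random perturbation whose law does not depend on the implementation. For exact, Cauchy and CG-Steihaug steps with $\|B_k\|=O(\delta_k^{-\gamma})$ and
$$\nu+\gamma<3,$$
the iterates almost surely accumulate at no ridge point. The number of active pieces is arbitrary, and no second order nondegeneracy is assumed. For Cauchy and CG-Steihaug steps with $\gamma<1$, the conclusion extends to every integer $\nu\ge3$ once the dimension is large in terms of $m$ and $\nu$.

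Theorem 5.1 shows that the threshold is sharp. For $\nu+\gamma=3$ and suitable parameters, one implementation with exact steps converges to a ridge minimizer on a whole $C^\nu$-open set of problems.

Theorem 6.1 needs no perturbation. It concerns Cauchy and CG-Steihaug steps with bounded matrices and small radii that are halved and doubled. Apart from runs that evaluate a tie exactly, the basin of a ridge point with two active pieces has Hausdorff dimension at most one, whatever the dimension of $M$.

Several of our tools are borrowed. Hiding information in regions not yet queried is standard in oracle complexity [13], and random multiscale series are a standard way to describe typical functions [6]. The word count in Section 6 is in the spirit of [11], and the passage from a local to a global exceptional set follows the saddle avoidance literature; see [12].

## 2. PRELIMINARIES

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge2$. A Euclidean problem with a bounded sublevel set can be placed in a large flat torus. For noninteger $\nu$, the symbol $C^\nu$ denotes the Hölder space $C^{\lfloor\nu\rfloor,\nu-\lfloor\nu\rfloor}$.

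For $m\ge2$ and $F=(f_1,\dots,f_m)\in C^2(M)^m$, put $f=\max_if_i$ and $I(x)=\{i:f_i(x)=f(x)\}$. The indices in $I(x)$ are called active, and $x$ is a *tie* if $|I(x)|\ge2$. By [4, Proposition 2.3.12], applied in a chart,
$$\partial f(x)=\operatorname{conv}\{\operatorname{grad}f_i(x):i\in I(x)\},\qquad f^\circ(x;d)=\max_{i\in I(x)}\langle\operatorname{grad}f_i(x),d\rangle .$$
A point $x$ is *critical* if $0\in\partial f(x)$. For $\Phi=f^\circ$ this agrees with [8, Definition 3.3].

**Definition 2.1.** *A critical point $\bar x$ is a ridge point if no active gradient vanishes at $\bar x$ and $\dim\partial f(\bar x)<n$.*

The dimension condition is automatic when $m\le n$. The basic example is the origin for $|u|+\frac12\|v\|^2$, where $(u,v)\in\mathbb R\times\mathbb R^{n-1}$.

---

**Algorithm 1** The trust region method of [8] with the Clarke model

**Parameters:** $0<c_2<c_1<1$, $\ 0<c_3<1\le c_4$, $\ 0<\delta_1\le\delta_0$.

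Choose $x_1\in M$ and put $y_0=x_1$. For $k=1,2,\dots$:

1. Choose a symmetric $B_k$, and let $Q_k(d)=f(x_k)+f^\circ(x_k;d)+\frac12\langle B_kd,d\rangle$.
2. Compute $d_k$ with $\|d_k\|\le\delta_k$ and $Q_k(d_k)\le f(x_k)$. Stop if $Q_k(d_k)=f(x_k)$.
3. Put $y_k=\exp_{x_k}(d_k)$ and $r_k=\dfrac{f(x_k)-f(y_k)}{f(x_k)-Q_k(d_k)}$.
4. If $r_k\le c_2$, put $x_{k+1}=x_k$ and $\delta_{k+1}=c_3\delta_k$.
5. Otherwise put $x_{k+1}=y_k$. Take $\delta_{k+1}=\delta_k$ if $r_k\le c_1$, and $\delta_{k+1}=\min\{c_4\delta_k,\delta_0\}$ if $r_k>c_1$.

---

Unlike [8], we let $B_k$ change after rejected steps as well. We write $S=\{k:r_k>c_2\}$ for the set of successful iterations. The points $y_k$ are the *queries*, and a run is *tie-free* if none of them is a tie. If a run stops, its last iterate counts as its only accumulation point.

Suppose that $x_k$ is not a tie and $g_k=\operatorname{grad}f(x_k)\ne0$. We then always require $d_k$ to be of one of two kinds.

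- An *exact step* is a global minimizer of $Q_k$ on the ball.
- A *truncated step* is the Cauchy point, or the output of the unpreconditioned CG-Steihaug method started at zero and run for at least one iteration.

Both kinds satisfy the Cauchy decrease estimate [5, Chapters 6 and 7]
$$f(x_k)-Q_k(d_k)\ge\tfrac12\|g_k\|\min\{\delta_k,\|g_k\|/\|B_k\|\}.\tag{2.1}$$
If $\delta_k\|B_k\|\le\|g_k\|/2$, a truncated step equals $-\delta_kg_k/\|g_k\|$, because the model decreases along $-g_k$ up to the boundary. Under the same condition $g_k+B_kd\neq0$ on the ball, so an exact step satisfies $d_k=-\delta_k(g_k+B_kd_k)/\|g_k+B_kd_k\|$. In both cases
$$\|d_k\|=\delta_k,\qquad\Big\|d_k+\delta_k\frac{g_k}{\|g_k\|}\Big\|\le\frac{2\delta_k^2\|B_k\|}{\|g_k\|}.\tag{2.2}$$

We measure the growth of the matrices by the condition
$$\sup_k\delta_k^\gamma\|B_k\|<\infty,\tag{$G_\gamma$}$$
where $\gamma\ge0$ and the supremum may depend on the run. The boundedness assumed in [8] is $(G_0)$.

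**Definition 2.2.** *An implementation is a family of Borel rules for the choices in Algorithm 1. The point $x_1$ is a function of a random seed. The choices at iteration $k$ are functions of the seed and of the values and derivatives, up to order $\lfloor\nu\rfloor$, of all the pieces at $y_0,\dots,y_{k-1}$. We call this information the data at time $k$.*

This allows random starting points, exact Hessians and quasi-Newton updates with unlimited memory.

## 3. RUNS THAT APPROACH A NONSMOOTH CRITICAL POINT

This section is deterministic. The positive constants $c,C$ may depend on the run, but not on iteration indices.

**Lemma 3.1.** *Let a tie-free run satisfy $(G_\gamma)$ with $\gamma<1$, and let $\bar x$ be an accumulation point at which no active gradient vanishes. Then the run is infinite, $x_k\to\bar x$ and $\delta_k\to0$. With $s_k=\operatorname{dist}(x_k,\bar x)$, we have for all large $k$*
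$$\sum_{l\in S,\ l\ge k}\delta_l\le Cs_k,\qquad s_l\le Cs_k\quad(l\ge k).\tag{3.1}$$

*Proof.* By (2.1), a tie-free run can stop only at a zero gradient, so the run is infinite. Choose a ball $B(\bar x,2\rho)$ on which $I(x)\subset I(\bar x)$ and the active gradients are bounded away from zero. By (2.1), $(G_\gamma)$ and $\delta_k\le\delta_0$, every $k\in S$ with $x_k$ in this ball satisfies
$$f(x_k)-f(x_{k+1})\ge c\delta_k\ge c\operatorname{dist}(x_k,x_{k+1}).$$
The values $f(x_k)$ decrease to $f(\bar x)$. Once $s_k<\rho$ and $f(x_k)-f(\bar x)<c\rho$, induction shows that all later iterates stay in the ball. The sum in (3.1) is then at most $(f(x_k)-f(\bar x))/c\le Cs_k$. This gives (3.1) and $x_k\to\bar x$.

If $S$ is finite, the radii eventually decrease geometrically. Otherwise they tend to zero along $S$, and each late radius is at most $c_4$ times that of the preceding successful iteration. $\square$

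In this situation $\delta_k\|B_k\|\to0$, so (2.2) holds for large $k$. Let $i$ be active at $x_k$. Both $f(x_k)-Q_k(d_k)$ and $f_i(x_k)-f_i(y_k)$ equal $(1+o(1))\delta_k\|g_k\|$, and $f(y_k)-f_i(y_k)=O(\delta_k)$. Therefore
$$r_k=1-\frac{f(y_k)-f_i(y_k)}{\delta_k\|g_k\|}+o(1).\tag{3.2}$$

Suppose now that $\bar x$ is also critical. Then $\bar x$ is a tie, so it is not a query. The affine hull $V$ of $\partial f(\bar x)$ is a nonzero linear subspace. Choose $J\subset I(\bar x)$ such that the vectors $\operatorname{grad}f_i(\bar x)$, $i\in J$, form an affine basis of $V$. We call $J$ a *basis at $\bar x$*; note that $|J|=\dim V+1$. Put
$$\sigma_J=\max_{i\in J}f_i-\min_{i\in J}f_i .$$
The next lemma says that the run arrives tangentially to $V$, that it can estimate its distance to $\bar x$, and that it has not yet looked much closer.

**Lemma 3.2.** *Under these hypotheses, for all large $k$:*

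(i) $\operatorname{dist}(\exp_{\bar x}^{-1}x_k,V)\le Cs_k^{2-\gamma}$;

(ii) $cs_k\le\sigma_J(x_k)\le Cs_k$;

(iii) $\operatorname{dist}(y_l,\bar x)\ge cs_k$ *for* $0\le l<k$.

*Proof.* Use normal coordinates at $\bar x$. For $l\in S$ with $l\ge k$, let $i$ be active at $x_l$. By (2.2),
$$x_{l+1}-x_l=-\delta_l\frac{\operatorname{grad}f_i(\bar x)}{\|\operatorname{grad}f_i(\bar x)\|}+O(\delta_ls_l+\delta_l^{2-\gamma}).$$
The first term lies in $V$, and by (3.1) the error is $O(\delta_ls_k^{1-\gamma})$. Summing over $l$ proves (i).

The differences $f_i-f_{i'}$ with $i,i'\in J$ vanish at $\bar x$, and their gradients there span $V$. By (i), the projection of $x_k$ onto $V$ has norm $(1+o(1))s_k$. Taylor's formula gives (ii).

For (iii), first let $l$ be large. If $l\in S$, then $y_l=x_{l+1}$ with $l+1\le k$, and (3.1) applies. If $l\notin S$, then (3.2) and $c_2<1$ give $f(y_l)-f_i(y_l)\ge c\delta_l$, where $i$ is active at $x_l$. The function $f-f_i$ is Lipschitz and vanishes at $\bar x$. Hence
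$$\operatorname{dist}(y_l,\bar x)\ge\max\{c\delta_l,\ s_l-\delta_l\}\ge c's_l\ge c''s_k .$$
The finitely many remaining queries differ from $\bar x$, while $s_k\to0$. $\square$

## 4. A LOWER BOUND FOR ALL IMPLEMENTATIONS

**4.1. The perturbation.** Fix $\nu\ge2$, a tuple $F^0\in C^\nu(M)^m$ and $\eta>0$. Put $\rho_j=2^{-j}$, and choose $j_0\ge2$ such that $4\rho_{j_0}$ is smaller than the injectivity radius. For $j\ge j_0$, let $P_j\subset M$ be a maximal $\rho_j$-separated set, with a fixed ordering.

Let $\chi:\mathbb R^n\to\mathbb R$ be smooth, equal to one on $B(0,3/2)$ and compactly supported in $B(0,2)$. For $p\in P_j$, choose normal coordinates $\zeta=(\zeta^1,\dots,\zeta^n)$ at $p$ and set
$$\phi_{j,p,0}=\chi(\zeta/\rho_j),\qquad\phi_{j,p,a}=\chi(\zeta/\rho_j)\,\zeta^a/\rho_j\quad(1\le a\le n).$$
Define
$$f_i=f_i^0+\eta\sum_{j\ge j_0}j^{-2}\rho_j^\nu\sum_{p\in P_j}\sum_{a=0}^n\xi_{i,j,p,a}\,\phi_{j,p,a},\tag{4.1}$$
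where the coefficients $\xi_{i,j,p,a}$ are uniform on $[-1,1]$ and independent of each other and of the seed.

For fixed $j$ the supports have bounded overlap, and the functions $\rho_j^\nu\phi_{j,p,a}$ are uniformly bounded in $C^\nu$. Hence $\|F-F^0\|_{C^\nu}\le C\eta$ for every realization. An implementation may be designed with full knowledge of $F^0$ and of the law of $F$.

For integer $\nu\ge3$, put
$$D_0=0,\qquad D_{q+1}=m\binom{D_q+\nu-1}{\nu-2},\qquad n_0(m,\nu)=m+(\nu-1)D_{\nu-1}.$$

**Theorem 4.1.** *Apply any implementation of Algorithm 1 to the random tuple (4.1). With probability one the run is tie-free, and no accumulation point is a ridge point if either of the following holds.*

(a) *The run satisfies $(G_\gamma)$ for some $\gamma\ge0$ with $\nu+\gamma<3$.*

(b) *The exponent $\nu\ge3$ is an integer, $n\ge n_0(m,\nu)$, the steps are truncated, and the run satisfies $(G_\gamma)$ for some $\gamma<1$.*

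**Corollary 4.2.** *Let $m\le n$, fix $x_1$, and write $f^0=\max_if_i^0$. Assume that no active gradient of $F^0$ vanishes on $\{f^0\le f^0(x_1)\}$, and let $\eta$ be small enough. Then for every implementation starting at $x_1$, almost surely, a run satisfying (a) or (b) converges to a point that is not critical.*

*Proof.* By compactness, the assumption on $F^0$ is stable under small $C^1$ perturbations. The run converges by Lemma 3.1. Since $m\le n$, a critical limit would be a ridge point. $\square$

For instance, take $f^0_i(x)=-\langle p_i,x\rangle$ on the sphere $\mathbb S^n$, with $2\le m\le n$ distinct points $p_i\in\mathbb S^n$. This is the smallest enclosing cap problem. The corollary applies to every $x_1\notin\{-p_1,\dots,-p_m\}$.

**4.2. What an implementation cannot know.** The proof of Theorem 4.1 rests on two lemmas. Call the pair $(j,p)$ *unseen at time $k$* if none of $y_0,\dots,y_{k-1}$ lies in $B(p,2\rho_j)$. Changing the coefficients with indices $(j,p)$ changes the pieces only on a compact subset of that ball. Induction over the iterations therefore gives the following fact.

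(U) If $(j,p)$ is unseen at time $k$, it remains so when its coefficients are changed, and neither the data at time $k$ nor the next query $y_k$ changes.

**Lemma 4.3.** *The run is almost surely tie-free.*

*Proof.* Suppose that $y_k$ is the first query that is a tie. It differs from all earlier queries. For large $j$ there is thus a pair $(j,p)$, unseen at time $k$, with $\operatorname{dist}(y_k,p)\le\rho_j$.

Fix $k,j,p$ and $i\ne i'$. Condition on the seed and on all coefficients except $\xi_{i,j,p,0}$. By (U), this determines whether $(j,p)$ has the two properties above, and in that case it determines $y_k$. Then $f_i(y_k)-f_{i'}(y_k)$ is a nonconstant affine function of $\xi_{i,j,p,0}$, so it vanishes with probability zero. A countable union finishes the proof. $\square$

A *guess* is a Borel rule that follows the run and outputs at most one point $z\in M$. Both the decision to do so at time $k$ and the point $z$ must be functions of the data at time $k$. For $J\subset\{1,\dots,m\}$, put
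$$\Delta_J(z)=\min_{i\in J}\operatorname{dist}\big(\operatorname{grad}f_i(z),\ \operatorname{span}\{\operatorname{grad}f_{i'}(z):i'\in J\setminus\{i\}\}\big).$$

**Lemma 4.4.** *Let $2\le|J|\le n$, $j\ge j_0$ and $t>0$. Consider the event that a given guess outputs a point $z$ at some time $k$, that none of $y_0,\dots,y_{k-1}$ lies in $B(z,3\rho_j)$, and that $\Delta_J(z)\le t$. Its probability is at most*
$$C\,(j^2\rho_j^{1-\nu}t)^{\,n+1-|J|},$$
*where $C$ depends only on $M$, $m$ and $\eta$.*

*Proof.* Let $A_{k,p}$ be the event that the guess is made at time $k$, that $p$ is the first point of $P_j$ within distance $\rho_j$ of $z$, and that $(j,p)$ is unseen at time $k$. These events are disjoint, and they cover the event in the lemma.

Fix $k$, $p$ and $i\in J$. Condition on everything except $\xi_{i,j,p,1},\dots,\xi_{i,j,p,n}$. By (U), this determines whether $A_{k,p}$ occurs. If it does, the point $z$ and the gradients at $z$ of the other pieces are determined too. Since the cutoff equals one near $z$,
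$$\operatorname{grad}f_i(z)=\text{const}+\eta j^{-2}\rho_j^{\nu-1}\sum_{a=1}^n\xi_{i,j,p,a}\operatorname{grad}\zeta^a(z).$$
Put $b=j^{-2}\rho_j^{\nu-1}$. This vector has density at most $Cb^{-n}$ and lies in a fixed ball of radius $Cb$. For $t\le b$, it is within distance $t$ of a given subspace of dimension at most $|J|-1$ with probability at most $C(t/b)^{n+1-|J|}$. For $t>b$ that bound is trivial. Now sum over $i$ and over the disjoint events $A_{k,p}$. $\square$

**4.3. Predicting the limit.** We now show that a run converging to a ridge point would yield guesses that are better than Lemma 4.4 permits.

*Proof of Theorem 4.1.* By Lemma 4.3 we need only consider tie-free runs. Since $(G_\gamma)$ weakens as $\gamma$ increases, we may fix a rational $\gamma<1$ in the relevant range. We may also fix $J$ with $2\le|J|\le n$. Call a run *bad* if it is tie-free, satisfies (a) or (b) with this $\gamma$, and accumulates at a ridge point $\bar x$ with basis $J$. We show that bad runs lie in a null event.

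Let $k_j$ be the first $k$, if there is one, such that
$$(j+1)\rho_{j+1}<\sigma_J(x_k)\le j\rho_j .$$
Below we specify at most $L_j$ guesses, made at time $k_j$, and a tolerance $t_j=o(\rho_j)$. Let $E_j$ be the event that one of these guesses realizes the event of Lemma 4.4 with $t=t_j$.

On a bad run, Lemma 3.2(ii) shows that $\sigma_J(x_k)$ tends to zero and is eventually positive. Hence $k_j$ exists for infinitely many $j$. Along these $j$ we have $k_j\to\infty$ and
$$cj\rho_j\le s_{k_j}\le Cj\rho_j.\tag{4.2}$$
The gradients indexed by $J$ are linearly dependent at $\bar x$. Solving this relation for one of them shows that $\Delta_J(z)\le C\operatorname{dist}(z,\bar x)$. By Lemma 3.2(iii), the queries $y_0,\dots,y_{k_j-1}$ are at distance at least $cj\rho_j$ from $\bar x$.

It follows that $E_j$ occurs infinitely often on a bad run, provided that one of the guesses is within distance $o(t_j)$ of $\bar x$. By the Borel–Cantelli lemma, it remains to arrange this together with $\sum_j\mathbb P(E_j)<\infty$. Write $k=k_j$, $x=x_k$ and $s=s_k$.

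*Case (a).* Fix $i_0\in J$ and put $h_i=f_i-f_{i_0}$ for $i\in J\setminus\{i_0\}$. Let $V_x$ be the span of the vectors $\operatorname{grad}h_i(x)$. If these are linearly independent, let $d\in V_x$ be the unique solution of
$$h_i(x)+\langle\operatorname{grad}h_i(x),d\rangle=0\qquad(i\in J\setminus\{i_0\}),\tag{4.3}$$
and make the single guess $z=\exp_x(d)$. Take $t_j=j^3\rho_j^{2-\gamma}$. Lemma 4.4 gives
$$\mathbb P(E_j)\le C\big(j^5\rho_j^{3-\nu-\gamma}\big)^{n+1-|J|},$$
which is summable.

On a bad run, the vectors $\operatorname{grad}h_i(x)$ are within $O(s)$ of a fixed basis of $V$, in normal coordinates at $\bar x$. In these coordinates $e=\exp_x^{-1}\bar x$ equals $-x$. Lemma 3.2(i) thus gives $\operatorname{dist}(e,V_x)\le Cs^{2-\gamma}$.

Since $h_i(\bar x)=0$, the vector $e$ solves (4.3) up to $O(s^2)$. So does its orthogonal projection onto $V_x$, which therefore equals $d+O(s^2)$. Hence $\operatorname{dist}(z,\bar x)\le Cs^{2-\gamma}$, and this is $o(t_j)$ by (4.2).

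*Case (b).* For small $w\in T_xM$ and small $\tau\in\mathbb R$, put $y=\exp_x(w)$ and write
$$\exp_x^{-1}\exp_y\big(-\tau\operatorname{grad}f_i(y)\big)=w+\tau G_i(w,\tau).$$
Here $G_i$ is a smooth function of $w$, $\tau$ and $\operatorname{grad}f_i(y)$. It is therefore of class $C^{\nu-1}$, with bounds uniform in $x$. Its Taylor polynomial $\Pi_i$ of degree $\nu-2$ at $(0,0)$ is determined by the data at time $k$. Define subspaces of $T_xM$ by
$$W_0=\{0\},\qquad W_{q+1}=\operatorname{span}\{\Pi_i(w,\tau):1\le i\le m,\ w\in W_q,\ \tau\in\mathbb R\}.$$
Counting the monomials of degree at most $\nu-2$ in $\dim W_q+1$ variables shows that $\dim W_q\le D_q$.

Choose, in a Borel way, a $\rho_j^\nu$-net of the ball of radius $j^2\rho_j$ in $W_{\nu-1}$, with at most $L_j=(3j^2\rho_j^{1-\nu})^{D_{\nu-1}}$ points. The guesses are the images of these points under $\exp_x$. Take $t_j=j^{\nu+1}\rho_j^\nu$. Since $n\ge n_0(m,\nu)$ and $|J|\le m$, Lemma 4.4 gives
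$$\mathbb P(E_j)\le CL_j(j^{\nu+3}\rho_j)^{n+1-|J|}\le Cj^{C}\rho_j ,$$
which is summable.

On a bad run with $j$ large, put $w_l=\exp_x^{-1}x_l$ for $l\ge k$, so that $w_k=0$. The steps are truncated, so for $l\in S$ and $i$ active at $x_l$,
$$w_{l+1}-w_l=\tau_lG_i(w_l,\tau_l),\qquad\tau_l=\delta_l/\|g_l\| .$$
By (3.1), $\|w_l\|\le Cs$ and $\sum_{l\in S,\,l\ge k}\tau_l\le Cs$. We claim that
$$\operatorname{dist}(w_l,W_q)\le Cs^{q+1}\qquad(l\ge k,\ \ 0\le q\le\nu-1).$$
This is clear for $q=0$. Suppose that it holds for some $q\le\nu-2$. Replacing $G_i$ by $\Pi_i$ causes an error $O(s^{\nu-1})$. Replacing the argument $w_l$ by its projection onto $W_q$ causes an error $O(s^{q+1})$. Thus $G_i(w_l,\tau_l)$ is within $Cs^{q+1}$ of $W_{q+1}$, and summing the steps proves the claim for $q+1$.

Letting $l\to\infty$, we find that $\exp_x^{-1}\bar x$ is within $Cs^\nu$ of $W_{\nu-1}$. Its norm is $s\le j^2\rho_j$. So some guess is within $C(s^\nu+\rho_j^\nu)=o(t_j)$ of $\bar x$. $\square$

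## 5. SHARPNESS OF THE THRESHOLD

At distance $\delta$ from a ridge point, a matrix of size $\delta^{-\gamma}$ can deflect an exact step by about $\delta^{2-\gamma}$. Second derivatives locate a nondegenerate ridge point to accuracy $\delta^{\nu-1}$. When $\nu+\gamma=3$ these quantities match, and we show that the run can be steered.

Let $M$ be a flat torus containing the closed Euclidean unit ball $U$, with coordinates $(u,v)\in\mathbb R\times\mathbb R^{n-1}$. Let $F^0$ be a smooth pair with
$$f_1^0=u+\tfrac12\|v\|^2,\qquad f_2^0=-u+\tfrac12\|v\|^2\qquad\text{on }U.$$

**Theorem 5.1.** *Let $2\le\nu\le3$, $c_1=c_3=3/4$, $c_2=1/5$ and $c_4\ge1$. For every sufficiently small $\delta_1$ there are $\eta_0>0$ and a deterministic implementation, with exact steps and positive semidefinite $B_k$, having the following property. Whenever $\|F-F^0\|_{C^\nu}\le\eta_0$, the run satisfies $(G_{3-\nu})$ and converges to a ridge point that is a strict local minimizer.*

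Thus Theorem 4.1(a) is false for $\nu+\gamma=3$. The case $\nu=3$ also shows that part (b) does not extend to exact steps.

*Proof.* Put $\eta_0=\delta_1^3$ and $x_1=(\delta_1/2,0)$. In this proof the constants are independent of $k$, $F$ and $\delta_1$, and $o(\cdot)$ refers to $\delta_1\to0$, uniformly in $k$ and $F$. Set $\kappa(\delta)=\eta_0\delta^{\nu-1}+\delta^2$. For $\delta\le\delta_1$ we have $\kappa(\delta)=o(\delta)$ and $\kappa(\delta)\le2\delta^{\nu-1}$.

*Locating the minimizer.* On $U\times[0,1]$, define
$$\Psi_F(x,\lambda)=\big(\lambda\nabla f_1(x)+(1-\lambda)\nabla f_2(x),\ f_1(x)-f_2(x)\big).$$
The map $\Psi_{F^0}=(2\lambda-1,v,2u)$ is affine and invertible, and $\Psi_F$ is $O(\eta_0)$-close to it in $C^1$. Hence $\Psi_F$ has a uniformly Lipschitz inverse and a unique zero $(\bar x,\bar\lambda)=(0,\frac12)+O(\eta_0)$.

The point $\bar x$ is a ridge point. Put $e=\nabla f_1(\bar x)/\|\nabla f_1(\bar x)\|$. The Hessian of $\bar\lambda f_1+(1-\bar\lambda)f_2$ is positive definite on $e^\perp$, so $\bar x$ is a strict local minimizer.

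Let $F^x$ be the pair of second order Taylor polynomials of $F$ at $x\in U$. Since $F^0$ is quadratic on $U$, the pair $F^x$ is $O(\eta_0)$-close to $F^0$ in $C^2(U)$. Let $z(x)$ be the $U$-component of the zero of $\Psi_{F^x}$. Taylor's formula gives $\|\Psi_{F^x}(\bar x,\bar\lambda)\|\le C\eta_0\|x-\bar x\|^{\nu-1}$, and therefore
$$\|z(x)-\bar x\|\le C\eta_0\|x-\bar x\|^{\nu-1}.\tag{5.1}$$

*The implementation.* Let $p_k$ be the component of $z(x_k)-x_k$ orthogonal to $g_k$. If $\|p_k\|\le\delta_k/2$, take
$$d_k=p_k-\sqrt{\delta_k^2-\|p_k\|^2}\ \frac{g_k}{\|g_k\|}.$$
Then $y_k$ lies on the line $z(x_k)+\mathbb Rg_k$. Write $-g_k=\mu d_k/\delta_k+q$ with $q\perp d_k$, so that $\|q\|=\|g_k\|\|p_k\|/\delta_k<\mu$. Put $B_k=0$ if $q=0$, and otherwise
$$B_k=\frac{\|q\|}{\delta_k}\,bb^T,\qquad b=\frac{d_k}{\delta_k}+\frac q{\|q\|}.$$
Then $g_k+B_kd_k=-(\mu-\|q\|)d_k/\delta_k$. Since $B_k$ is positive semidefinite and $\mu>\|q\|$, the vector $d_k$ is the unique exact step. Moreover,
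$$\|B_k\|=2\|g_k\|\|p_k\|/\delta_k^2.\tag{5.2}$$
Where these formulas do not apply, use $B_k=0$ and an exact step. We shall see that this never happens.

*The invariant.* Let $\ell=\bar x+\mathbb Re$. Suppose that $x_k$ is not a tie and $\|x_k-\bar x\|\le\delta_k\le\delta_1$. Then $g_k/\|g_k\|=\pm e+O(\delta_k)$. By (5.1) there is a constant $C_1\ge1$ such that the step above, when defined, satisfies
$$\operatorname{dist}(y_k,\ell)\le C_1\kappa(\delta_k).\tag{5.3}$$
Put $u_k=\langle x_k-\bar x,e\rangle$ and $\theta_k=|u_k|/\delta_k$. We prove by induction that
$$\delta_k\le\delta_1,\qquad0.1\le\theta_k\le0.85,\qquad\operatorname{dist}(x_k,\ell)\le C_1\kappa(10|u_k|).\tag{5.4}$$
This holds for $k=1$, because $\theta_1=\frac12+o(1)$ and $\operatorname{dist}(x_1,\ell)=O(\delta_1^3)$.

Assume (5.4). Then $\operatorname{dist}(x_k,\ell)\le100C_1\kappa(\delta_k)=o(\delta_k)$, so $\|x_k-\bar x\|\le\delta_k$. On $B(\bar x,2\delta_k)$ the two pieces equal $f(\bar x)\pm\langle x-\bar x,e\rangle+o(\delta_k)$. In particular $x_k$ is not a tie. By (5.1), $\|p_k\|\le C\kappa(\delta_k)=o(\delta_k)$. Thus the step is defined, and (5.2) gives both $\|B_k\|\le C\delta_k^{\nu-3}$ and $\delta_k\|B_k\|=o(1)$. It follows that
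$$|\langle y_k-\bar x,e\rangle|=(1-\theta_k+o(1))\delta_k,\qquad r_k=2\theta_k-1+o(1)<c_1 .$$
The radius therefore does not increase.

If the step is rejected, then $\theta_k\le0.6+o(1)$, so $\theta_{k+1}=4\theta_k/3\in[0.1,0.85]$. The last condition in (5.4) is unchanged. If the step is accepted, then $\theta_k\ge0.6-o(1)$, so $\theta_{k+1}\in[0.1,0.45]$. The last condition now follows from (5.3) and $\delta_k\le10|u_{k+1}|$. This proves (5.4).

Since $\theta_{k+1}\le0.45$ after an accepted step, the next step is rejected. Hence $\delta_k\to0$ and $x_k\to\bar x$. $\square$

**Remark 5.2.** The same steps achieve a fraction $1-o(1)$ of the optimal decrease of the model with $B_k=0$, and the convergence proof applies to that model without change. Consequently, Theorem 4.1 cannot be extended to all the inexact steps allowed by [8, (3.2)] with $c_0<1$.

## 6. UNPERTURBED PROBLEMS WITH TWO ACTIVE PIECES

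Theorem 4.1 says nothing about an individual objective, such as a given maximum of Rayleigh quotients. When two pieces are active we can treat each objective separately. The matrices may now be chosen with complete knowledge of $F$.

**Theorem 6.1.** *Let $F\in C^2(M)^m$, and let $N$ be a sublevel set of $f$ on which no active gradient vanishes. Let $c_3=1/2$, $c_4\in\{1,2\}$ and $\beta\ge0$. There is $\bar\delta>0$ such that, for any fixed $\delta_1\le\delta_0\le\bar\delta$, the runs that start in $N$, take truncated steps and satisfy $\|B_k\|\le\beta$ have the following properties.*

(a) *Let $\bar x$ be a critical point with $|I(\bar x)|=2$. The starting points of the tie-free runs that accumulate at $\bar x$ form a set of Hausdorff dimension at most one.*

(b) *Suppose that the ties form a null set, and that $N$ contains only countably many critical points, each with two active pieces. Then for almost every $x_1\in N$, every such run from $x_1$ converges to a point that is not critical.*

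The proof encodes a run by a sequence of signed binary digits. Let $a_+,a_-\in(0,1)$ satisfy $a_++a_->1$, and put
$$K_{-1}=[-2,-a_-],\qquad K_0=[-a_-,a_+],\qquad K_1=[a_+,2].$$
Call a word $(\epsilon_1,\dots,\epsilon_q)\in\{-1,0,1\}^q$ *admissible* if there is $Y_1$ such that the recursion $Y_{l+1}=2(Y_l-\epsilon_l)$ gives $Y_l\in K_{\epsilon_l}$ for $1\le l\le q$.

**Lemma 6.2.** *The number $Z_q$ of admissible words of length $q$ is at most $(2q+1)2^q$.*

*Proof.* The values $Y_1$ that realize a given word form an interval in $[-2,2]$. The intervals of distinct words of length $q$ share at most one point, as one sees at the first position where the words differ. The corresponding values $Y_{q+1}$ form an interval that is $2^q$ times longer.

A word has three admissible extensions only if this longer interval meets both $K_{-1}$ and $K_1$, and hence has length greater than one. There are at most $4\cdot2^q$ such words. Thus $Z_{q+1}\le2Z_q+4\cdot2^q$, and the bound follows from $Z_1=3$. $\square$

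*Proof of Theorem 6.1.* Define
$$T_{i,\delta}(x)=\exp_x\big(-\delta\operatorname{grad}f_i(x)/\|\operatorname{grad}f_i(x)\|\big).$$
Choose $\bar\delta$ so small that, for $\delta\le\bar\delta$, this is a local $C^1$ diffeomorphism on a neighborhood of the compact set $\{x\in N:i\in I(x)\}$. Require also that $2\beta\bar\delta$ be at most the norm of every active gradient on $N$. Then $y_k=T_{i,\delta_k}(x_k)$ whenever $I(x_k)=\{i\}$.

All radii belong to a fixed countable set $R$. Up to and including the first tie, each query is therefore the image of $x_1$ under one of countably many local diffeomorphisms. Taking preimages under these maps preserves null sets and does not increase Hausdorff dimension. In particular, if the ties form a null set, then for almost every $x_1$ all runs are tie-free. So (b) follows from (a) and Lemma 3.1.

To prove (a), let $I(\bar x)=\{1,2\}$ and consider a tie-free run that accumulates at $\bar x$. Use normal coordinates at $\bar x$, and write
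$$\operatorname{grad}f_1(\bar x)=b_1e,\qquad\operatorname{grad}f_2(\bar x)=-b_2e,\qquad\|e\|=1,\quad b_1,b_2>0.$$
Put $u_k=\langle x_k,e\rangle$ and $\theta_k=u_k/\delta_k$. Lemmas 3.1 and 3.2(i) give $\delta_k\to0$ and $s_k=(1+o(1))|u_k|\to0$.

*The acceptance test.* We have $(f_1-f_2)(x)=(b_1+b_2)\langle x,e\rangle+O(\|x\|^2)$. For large $k$, the first piece is thus active at $x_k$ exactly when $u_k>0$. In that case (3.2) gives
$$r_k=1-\frac{b_1+b_2}{b_1}\max\{0,1-\theta_k\}+o(1).$$
Indeed, for $\theta_k\le2$ this is Taylor's formula, and for $\theta_k>2$ the first piece is still active at $y_k$. The case $u_k<0$ is symmetric. Put
$$a_+=1-\frac{(1-c_2)b_1}{b_1+b_2},\qquad a_-=1-\frac{(1-c_2)b_2}{b_1+b_2},$$
so that $a_++a_-=1+c_2$. At rejected steps $\theta_k$ is within $o(1)$ of $[-a_-,a_+]$. At accepted steps it is within $o(1)$ of the complement of this interval.

*The digits.* Call $k\ge2$ a *record* if $\delta_k<\delta_l$ for all $l<k$. There are infinitely many records. Each follows a rejection, so at a record
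$$-2a_--o(1)\le\theta_k\le2a_++o(1).$$
Suppose that a large record $k$ is successful and $\theta_k>0$. Then $u_{k+1}/\delta_k$ is within $o(1)$ of $[a_+-1,\,2a_+-1]$. Since $a_+-1=c_2-a_-$ and $c_2>0$, this interval is a compact subset of $(-a_-,a_+)$, and so is its image under division by two. As $\delta_{k+1}\in\{\delta_k,2\delta_k\}$, the following steps are rejected until the radius equals $\delta_k/2$. The same holds if $\theta_k<0$.

Consequently, the radii of consecutive large records differ by a factor two, and every sufficiently late successful iteration is a record. Let $Y_l$ be the value of $\theta_k$ at the $l$-th record. Put $\epsilon_l=\operatorname{sign}Y_l$ if this record is successful, and $\epsilon_l=0$ otherwise. Then
$$Y_{l+1}=2(Y_l-\epsilon_l)+o(1),\qquad\operatorname{dist}(Y_l,K_{\epsilon_l})=o(1).$$
Any word that occurs infinitely often in $(\epsilon_l)$ is admissible, as one sees by passing to a convergent subsequence of the bounded sequence $(Y_l)$. Hence, for each $q$, all sufficiently late blocks of length $q$ are admissible.

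*The covering.* Let $T^\delta_1=T_{1,\delta}$, $T^\delta_{-1}=T_{2,\delta}$ and $T^\delta_0=\mathrm{id}$. For small $\delta\in R$, let $A_{q,\delta}$ be the set of points $z_0$ for which some infinite concatenation $\epsilon_0\epsilon_1\cdots$ of admissible words of length $q$ gives
$$z_{l+1}=T^{2^{-l}\delta}_{\epsilon_l}(z_l),\qquad\|z_l\|\le3\cdot2^{-l}\delta\qquad(l\ge0).$$
This set does not depend on the run. We have shown that, for every $q$, the run has an iterate in $A_{q,\delta}$ for arbitrarily small $\delta\in R$.

Near $\bar x$, the map $T^\delta_\epsilon-\mathrm{id}$ is $C\delta$-Lipschitz, with $C$ depending only on $F$ and $\bar x$. For small $\delta$ we have $\prod_{l\ge0}(1-C2^{-l}\delta)\ge\frac12$. Two points of $A_{q,\delta}$ with the same first $j$ words are then at distance at most $12\cdot2^{-jq}\delta$. So $A_{q,\delta}$ is covered by $Z_q^j$ sets of this diameter, and Lemma 6.2 gives
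$$\dim_HA_{q,\delta}\le\frac{\log_2Z_q}q\le1+\frac{\log_2(2q+1)}q .$$
The set of starting points in (a) lies in a countable union of preimages of such sets under local diffeomorphisms, so it obeys the same bound. Let $q\to\infty$. $\square$

**Remark 6.3.** The bound in (a) is attained. Take $f=|u|+\frac12\|v\|^2$ and $B_k=0$, and start on the $u$-axis near the origin. The run stays on the axis and is tie-free for all but countably many starting points. By Lemma 3.1 it converges with $\delta_k\to0$. By (3.2) its limit must be a tie, and hence is the origin.

## 7. CONCLUSIONS

The known counterexamples for the Clarke model reflect its typical behavior on max functions. With a positive acceptance threshold and the standard subproblem solvers, no use of pointwise derivatives reaches a ridge point of the perturbed problem while $\|B_k\|=O(\delta_k^{-\gamma})$ and $\nu+\gamma<3$. At $\nu+\gamma=3$ this becomes possible. Random starting points or better bounded matrices therefore cannot replace the neighborhood information in the $\varepsilon$-subdifferential model of [8].

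Our results do not concern that model, nor the experiments in [8], which approximate the $\varepsilon$-subdifferential and take $c_2=0$. We also leave open whether Theorem 6.1(b) extends to a fixed smooth problem whose ridge points have three or more active pieces. The radius can then be much smaller than the distance to the limit, and the digit argument does not apply.
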